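# Candidates versus Accuracy: Near-Tight Limits for Online Change Detection on a Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much does an online change detector gain from keeping many candidate answers? Does it help to clone the promising ones? The ChangeDAR method of Hooi et al. selects non-conflicting changes by maintaining several candidate sets. It comes within a factor $4w+1$ of the best selection, where $w$ is the window size. We determine how far this factor can be improved by randomized algorithms that hold at most $r$ conflict-free candidates after every time tick, with no limit on computation.

We prove the following. **1) Lower Bound:** for all $r\ge2$, the factor is at least $w^{1-o(1)}/\log r$, even if candidates can be cloned and past selections deleted. This matches the elementary bound $O(1+w/\log r)$ up to $w^{o(1)}$. **2) Beam Search:** with cloning but no deletion, and $r\ge w$, the best factor is $1+w/(\log^2w\,\log r)$, up to $O((\log\log r)^6)$. **3) Consequences:** online independent set with polynomially many clonable solutions and no deletion has optimal ratio $n/\log^{3-o(1)}n$. Halldórsson, Iwama, Miyazaki and Taketomi had placed it between $n/\log^3n$ and $n/\log n$.

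**KEYWORDS:** Online Algorithms, Lower Bounds, Change Detection, Independent Set, Beam Search

## 1 INTRODUCTION

How many alternative explanations of a sensor stream must a detector keep, if one of them is to be good in hindsight? ChangeDAR [9] proposes a scored region of the network at every time tick. Two proposals conflict when their regions intersect and their ticks are at most $2w$ apart. Its second stage, ChangeDAR-D, looks for a conflict-free set of high total score by updating several candidates and reporting the best.

There are two natural ways to strengthen this design. One is to keep **more** candidates. The other is to **clone** them, as beam search and pruned dynamic programming do, so that resources spent on a wrong guess can be reused. Cloning is powerful: with $2^{2w}$ candidates, dynamic programming is exact. We study the range between a few candidates and exponentially many.

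**Informal Problem 1 (Candidates versus Accuracy).**

- ***Given*** *a window size $w$ and a budget of $r$ candidates,*
- ***Find*** *the best approximation factor that an online selection algorithm can guarantee.*

Our results are:

1. **Lower Bound:** With cloning and deletion, the factor is at least $w^{1-o(1)}/\log r$ for every $r\ge2$ (Theorem 5.1). This class contains ChangeDAR-D.
2. **Beam Search:** Without deletion, and for $r\ge w$, the elementary bound $w/\log r$ can be improved by $\log^2w$ and no more, up to $O((\log\log r)^6)$ (Theorems 6.1 and 6.2).
3. **Consequences:** We close, up to lower-order factors, two gaps for online independent set: the inheritance model with polynomially many solutions, and preemptive advice complexity at polynomial ratios (Section 7).

These results count candidates, not running time. Our beam search comes from the minimax theorem, and we do not claim that it is fast. The lower bounds use worst-case networks and readings. They do not cover algorithms that postpone a decision or reinstate a tick that a candidate has dropped.

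## 2 RELATED WORK

Here $n$ is the number of nodes in a graph that is revealed one node at a time.

**Multiple Solutions.** A single irrevocable solution has ratio $\Omega(n)$, even with randomization [6]. Halldórsson et al. [7] show that polynomially many solutions give $\Theta(n/\log n)$. In their *inheritance model*, solutions can also be copied, and they prove bounds of $\Omega(n/\log^3n)$ and $O(n/\log n)$. This is the work closest to Section 6. We know of no later narrowing of that gap.

**Deletion and Advice.** Bartal et al. [2] prove a lower bound of $n^{1-\log_43-o(1)}$ for randomized algorithms that may delete accepted nodes, even with a known supergraph. Komm et al. [10] show that, with deletion, ratio $c$ needs $\Omega(n\log c/c^2)$ bits of advice, for $c$ up to about $\sqrt n$. About $n/c$ bits suffice [4]. Advice corresponds to candidates that are never cloned.

**Techniques.** Our hard instance builds on hidden colors with forbidden sets [8] and on recursive random constructions [2]. To withstand cloning, it spreads every node over several colorings through an expander. Our algorithm uses shifting [1], weight doubling [11], and recursion into non-neighborhoods, which is familiar from offline approximation [3, 5].

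**Table 1: Bounds for $n$-node graphs.**

| Model | Earlier | This paper |
|---|---|---|
| Cloning, polynomial $r$ | $\Omega(n/\log^3n)$, $O(n/\log n)$ [7] | $n/\log^{3-o(1)}n$ |
| Deletion, advice bits for ratio $c$ | $\Omega(n\log c/c^2)$ [10] | $\ge n^{1-o(1)}/c$ |
| Cloning and deletion, $r\ge2$ | $O(1+n/\log r)$ | $\ge n^{1-o(1)}/\log r$ |

## 3 BACKGROUND

### 3.1 Scores and Conflicts

With the mean model of [9], the *bitsave* of sensor $x$ at time $t$ is

$$\Delta_x(t)=\frac{w(w+1)}{2\sigma^2(2w+1)}\Big(\overline X_x[t,t+w]-\overline X_x[t-w,t-1]\Big)^2-C_F. \tag{1}$$

Bars denote averages of readings, and $\sigma^2,C_F>0$ are constants. Let $|\mathcal G|$ count the nodes and edges of the network. The scoring stage seeks a connected region $\mathcal S(t)$ maximizing $\sum_{x\in\mathcal S(t)}(\Delta_x(t)-\log|\mathcal G|)$, and this sum is the score $s(t)$.

The *conflict graph* joins ticks $t,t'$ when $|t-t'|\le2w$ and their regions intersect. The selection stage seeks an independent set of maximum score in it.

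### 3.2 Standard Tools

Logarithms are base 2, and $\alpha$ denotes the independence number. We use Hall's theorem, and both directions of the minimax principle for finite games [12]. We also use the following form of Markov's inequality:

$$Y\le b\ \text{ and }\ \mathbb EY\ge2a>0\quad\Longrightarrow\quad P(Y\ge a)\ge a/b. \tag{2}$$

## 4 PROBLEM

### 4.1 Problem Setting

Each tick arrives with a nonnegative score and its conflicts with the previous $2w$ ticks. The stream does not depend on the algorithm's coins.

**Definition 1 (Candidates).** *An $r$-candidate algorithm starts with the empty set and holds at most $r$ independent sets after each tick. Every set $S$ held after tick $t$ has a parent $S'$ held after tick $t-1$, with $S\subseteq S'\cup\{t\}$. Sets may share a parent. The algorithm is a* **beam search** *if always $S=S'$ or $S=S'\cup\{t\}$.*

ChangeDAR-D with $r$ repetitions is an $(r+1)$-candidate algorithm.

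**Problem 1 (Optimal Factor).**

- ***Given*** *$w$ and $r$,*
- ***Determine*** *the infimum $\rho(w,r)$ of all $\rho$ such that, for some $r$-candidate algorithm, the best final candidate has expected score at least $\mathrm{OPT}/\rho$ on every stream. Define $\rho_{\rm beam}(w,r)\ge\rho(w,r)$ in the same way for beam search.*

### 4.2 Two Reductions

The first reduction shows that our lower bounds arise from sensor data.

**Lemma 1.** *For $n\le2w+1$, there is a sensor network on which every graph $G$ on ticks $1,\dots,n$ occurs as the conflict graph under exact scoring, with all scores equal to 1. The readings up to time $t+w$ depend only on the first $t$ nodes of $G$.*

*Proof.* Take nodes $h_1,\dots,h_n$, and for each $u<t$ a node $e_{ut}$ joined to $h_u$ and $h_t$. Put sensors on all nodes and edges. Let $\mathcal S(t)$ be the star at $h_t$ whose leaves are all $e_{tv}$ with $v>t$, together with those $e_{ut}$ for which $ut$ is an edge of $G$. Two stars intersect exactly when their ticks are adjacent in $G$.

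Set the readings up to time $w$ to zero. By (1), the newest reading $X_x(t+w)$ can give $\Delta_x(t)$ any value that is at least $-C_F$. Give it the value $\log|\mathcal G|+1/|\mathcal S(t)|$ on $\mathcal S(t)$, and $-C_F$ elsewhere. Then $\mathcal S(t)$ is the unique maximizer and has score 1. □

**Lemma 2.** *Suppose a beam search with $r$ candidates obtains, in expectation, a fraction $\varphi$ of the optimum on every stream of at most $n$ ticks. Then $\rho_{\rm beam}(w,r)\le(n+2w)/(n\varphi)$. In particular, for $r\ge2$,*

$$\rho_{\rm beam}(w,r)\le1+2w/\lfloor\log r\rfloor. \tag{3}$$

*Proof.* Alternate blocks of $n$ ticks with gaps of $2w$ ticks, at a uniformly random offset. Different blocks do not conflict, and each tick lies in a block with probability $n/(n+2w)$. Run the given search on each block, appending its candidates to the best set from the earlier blocks. For (3), take $n=\lfloor\log r\rfloor$ and keep all independent subsets of the block. □

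## 5 CLONING AND DELETION: A LOWER BOUND

### 5.1 Hard Instance

We hide an independent set behind colors that are shifted at random whenever a block of time ends. Cloning lets an algorithm try all the shifts of a few colorings. We therefore use many colorings, called *channels*, and force every large set to use many of them.

Let $w$ be large and $r\ge2$. Set

$$\ell=\lceil\log^{1/3}w\rceil,\quad q=2^\ell,\quad d=\lfloor(\log w)/\ell\rfloor,\quad n=q^d,$$

$$h=q\ln r,\quad N=\lceil h(4n^2)^{1/\ell}\rceil,\quad\mu=\lceil9d\ell\ln q\rceil.$$

Then $w/q<n\le w$ and $q\ge2d\ell$. Until Theorem 5.1, assume $N\le n$.

**Lemma 3.** *There are nonempty sets $\Gamma(v)\subseteq[N]$ of size at most $\ell$, for $v\in[n]$, and sets $F_1,\dots,F_q\subseteq\mathbb Z_q$ of size at most $q/(2d\ell)$, with the following properties. Write $\Gamma(U)=\bigcup_{v\in U}\Gamma(v)$.*

*(a) If $|\Gamma(U)|\le h$, then $|U|\le|\Gamma(U)|$.*

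*(b) Any $\mu$ of the sets $F_a$ together miss fewer than $\mu$ elements of $\mathbb Z_q$.*

*Proof.* Form each $\Gamma(v)$ from $\ell$ independent uniform draws. If (a) fails, then for some $1\le j\le h$ there are $j+1$ nodes whose channels all lie in one $j$-set. This has probability at most

$$\sum_jN^jn^{j+1}(h/N)^{\ell(j+1)}\le\sum_{j\ge1}4^{-(j+1)}<1.$$

Form each $F_a$ from $f=\lfloor q/(2d\ell)\rfloor\ge q/(4d\ell)$ independent uniform draws. Then (b) fails with probability at most $q^{2\mu}e^{-\mu^2f/q}<1$. □

Fix these sets. The ticks are the leaves of a complete $q$-ary tree of height $d$, from left to right. We identify each tree node with its block of leaves. For every non-root block $C$ and channel $i$, draw an independent uniform shift $\pi_{C,i}\in\mathbb Z_q$. The *color* of leaf $u$ in an ancestor $B$ is

$$c_i(u,B)=\sum_{C:\ u\in C\subsetneq B}\pi_{C,i}.$$

**Definition 2 (Hard Graph).** *Let leaves $u<v$ have lowest common ancestor $B$, with $v$ in the $a$th child of $B$. They are adjacent iff $c_i(u,B)\in F_a$ for some $i\in\Gamma(u)\cap\Gamma(v)$.*

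The graph up to tick $t$ depends only on the shifts of blocks that end strictly before $t$.

### 5.2 Analysis

**Lemma 4.** $\mathbb E\,\alpha(G)\ge nq^{-\ell}/2$.

*Proof.* Draw $x\in\mathbb Z_q^N$ uniformly. Put $v$ in $I$ if the following hold for all $i\in\Gamma(v)$:

- $c_i(v,B)\notin F_a$ whenever $v$ lies in the $a$th child of $B$;
- $c_i(v,\mathrm{root})=x_i$.

The first condition holds with probability at least $1/2$, by a union bound. Given the shifts, the second holds with probability at least $q^{-\ell}$.

Suppose $u<v$ lie in $I$ and share channel $i$. Their colors agree at the root, so they agree at their lowest common ancestor. The first condition for $v$ then rules out an edge through $i$. Hence $I$ is independent. □

Let $\lambda=\lceil\mu(4+\ln(2Nqn^2))\rceil$.

**Lemma 5.** *Fix a deterministic $r$-candidate algorithm. With probability at least $1-1/n$, the following holds for every block $B$ and every candidate $S$ held at the end of $B$. If $B$ has height $j$, then*

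$$|U|\le\lambda^j|\Gamma(U)|\qquad\text{for all }U\subseteq S\cap B. \tag{4}$$

*Proof.* **Assignments.** Consider a block $C$ of height $j-1$ and a candidate $S'$ held at its end. If (4) holds for this pair, Hall's theorem assigns each $u\in S'\cap C$ to a channel in $\Gamma(u)$, with at most $\lambda^{j-1}$ nodes per channel. Fix such an assignment as a function of $S'\cap C$. If (4) fails, assign nothing.

**Concentration.** Let $B$ have height $j$ and children $C_1,\dots,C_q$. Index the candidates at each time by $[r]$, with repetition if needed. A *trace* specifies an index, and so a candidate $S_a$, at the end of each $C_a$. There are $r^q$ traces. For a fixed trace, put

$$Y_{i,c}=\sum_{a=1}^q\lambda^{-(j-1)}\,\big|\{u\in S_a\cap C_a:\ u\text{ is assigned to }i,\ c_i(u,B)=c\}\big|.$$

Fix a nonempty $H\subseteq[N]$ and a color $c_i$ for each $i\in H$. Condition on the shifts of all blocks that end before the last leaf of $C_a$, and on those of all proper descendants of $C_a$. This determines $S_a$, its assignment, its colors in $C_a$, and all earlier summands. The shifts $\pi_{C_a,i}$ remain independent and uniform.

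The $a$th summands of the $Y_{i,c_i}$ are therefore conditionally independent across $i$. Each lies in $[0,1]$ and has conditional mean at most $1/q$. Since $e^y\le1+2y$ on $[0,1]$, conditioning successively gives

$$\mathbb E\exp\Big(\sum_{i\in H}Y_{i,c_i}\Big)\le e^{2|H|}.$$

Apply Markov's inequality. Then take a union bound over fewer than $n$ blocks, $r^q$ traces, and at most $(Nq)^k$ colored sets $H$ of each size $k$. With probability at least $1-1/n$, all blocks, traces and sets $H$ satisfy

$$\sum_{i\in H}\max_cY_{i,c}\le|H|\big(2+\ln(2Nq)\big)+q\ln r+2\ln n. \tag{5}$$

**Induction.** Assume (5). Statement (4) is clear for $j=0$. For $j\ge1$, take $U\subseteq S\cap B$ and put $H=\Gamma(U)$. If $|H|\le h$, Lemma 3(a) gives (4).

Otherwise, use the trace formed by the ancestors of $S$. A tick enters a candidate only on arrival, so $U\cap C_a\subseteq S_a$. By induction, every node of $U$ is assigned to a channel in $H$.

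Fix $i\in H$, and consider the children that contain nodes of $U$ assigned to $i$. The last $\mu$ of them, or all of them if there are fewer, contain at most $\mu\lambda^{j-1}$ such nodes. Any earlier such node $u$ has no neighbor in $U$, so $c_i(u,B)$ avoids $\mu$ fixed sets $F_a$. By Lemma 3(b), these earlier nodes use fewer than $\mu$ colors. Summing over $i$,

$$|U|\le\mu\lambda^{j-1}\sum_{i\in H}\big(1+\max_cY_{i,c}\big)\le\lambda^j|H|.$$

The last step uses (5) and $|H|>q\ln r$. □

### 5.3 Theoretical Results

**Theorem 5.1.** *There is a constant $C$ such that, for all sufficiently large $w$ and all $r\ge2$,*

$$\rho(w,r)\ \ge\ \frac{w}{\log r}\cdot2^{-C\log^{2/3}w\,\log\log w}.$$

*This holds already for streams of at most $w$ ticks with unit scores.*

*Proof.* Each of $q^{\ell+1}$ and $(4n^2)^{1/\ell}$ is $2^{O(\log^{2/3}w)}$. If $N>n$, the claimed bound is therefore at most 1 for a suitable $C$.

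Otherwise, Lemma 5 at the root shows that every deterministic algorithm has expected value at most $\lambda^dN+1$. Averaging over coins extends this to randomized algorithms. By Lemma 4,

$$\rho(w,r)\ge\frac{nq^{-\ell}}{2(\lambda^dN+1)}.$$

Finally, $n>w/q$, $\lambda=O(\log^3w)$ and $d\le\log^{2/3}w$. □

## 6 CLONING ALONE: BEAM SEARCH

We now show that beam search can beat (3) by almost $\log^2w$. We first treat inputs whose only difficulty is that nodes expire. We then show that a general input either contains such an instance, or can be filtered online to increase the density of its largest independent set.

Throughout, $w$ is large and $r\ge w$. Set

$$R=\log r,\quad Q=\lceil R\rceil^4,\quad\eta=Q^{-3},\quad\beta=Q^{-5},\quad M=Q^{14},$$

$$\kappa=\lceil\log(1/\beta)\rceil,\quad g=\Big\lfloor\frac{R}{4\log(M+1)}\Big\rfloor.$$

In Sections 6.1 and 6.2, $n\le r^{1/10}$ is a power of $M$, and $m=M^L$ with $L\ge1$ and $m^9\le n$. A *pool* is a beam search that never discards a set.

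### 6.1 Expiring Items

Suppose $m$ slots arrive in order, and some of them hold an *item*. An item is alive on arrival and may later die, permanently. Deaths are observed online. Items $u<v$ are non-adjacent whenever $u$ is alive at slot $v$. An item that never dies is *immortal*.

**Lemma 6.** *Let $K=\lfloor L/\kappa\rfloor\ge8$. There is a deterministic pool of at most $\sqrt r$ sets with the following property. Let $V_0$ be any set of slots, and suppose at least $\beta m+4|V_0|$ items are immortal. Then for some item $t\notin V_0$, the pool contains a set of at least $gK^2/64$ earlier items, all alive at slot $t$.*

*Proof.* Write slots in base $M$, with digit 1 least significant. A *$j$-block* consists of the slots that agree on all digits above $j$. Let $A_j$ be the set of items alive at the last slot of their $j$-block, and let $E_j=A_{j-1}\setminus A_j$.

**The pool.** A *hint* is a slot $t$, with digits $t_j$, together with digits $a_j\le t_j$ for $j\in[L]$. There are at most $m^2$ hints. Given a hint, let $Z_j$ be the set of slots obtained from $t$ by replacing digit $j$ with a value in $[a_j,t_j)$. These sets arrive in the order $Z_L,\dots,Z_1$.

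Let $C_j$ be the set of items of $Z_j$ alive at the last slot before the $(j-1)$-block of $t$, or $C_j=\emptyset$ if $Z_j$ is empty. Note that $C_j\subseteq A_{j-1}$.

When an item $u\in Z_j$ arrives, consider, for every $X\subseteq Z_j$ with $|X|\le g$, the set

$$C_L\cup\dots\cup C_{j+1}\cup\big(\{u'\in Z_j\cap A_{j-1}:u'<u\}\setminus X\big).$$

This set is determined by what has been observed so far. If it is in the pool and contains no neighbor of $u$, add its extension by $u$. Do this for all hints. The pool then has at most $1+m^3(M+1)^g\le\sqrt r$ sets.

Suppose that for some hint, every $C_j$ is alive at $t$ and every $|Z_j\cap E_j|\le g$. Then $\bigcup_jC_j$ is independent. Taking $X=(Z_j\cap A_{j-1})\setminus C_j\subseteq Z_j\cap E_j$ shows that all its prefixes enter the pool. It remains to find such a hint with a large union.

**The hint.** Since $|A_0|/|A_{\kappa K}|\le2^\kappa$, some $j_0\le L-K$ has $|A_{j_0}|\le2|A_{j_0+K}|$. Put $T=A_{j_0+K}$, and consider only the $K$ levels $j_0<j\le j_0+K$. Over these levels, $\sum_j|E_j|\le|T|$.

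Let $s=\lfloor gK/8\rfloor$, and choose $t\in T$ uniformly. The *$j$-line* of $t$ consists of the slots that differ from $t$ at most in digit $j$. Start $Z_j$ at the $s$th nearest predecessor of $t$ in $T$ on this line. Level $j$ is *bad* in three cases.

1. There are fewer than $s$ such predecessors. There are $m/M$ lines, so this has probability at most $s/(\beta M)\le1/8$. Here we use $g,K\le R$.
2. $|Z_j\cap E_j|>g$. An element of $E_j$ lies in $Z_j$ for at most $s$ choices of $t$. So the expected number of such levels is at most $s/g\le K/8$.
3. Some $u\in C_j$ is dead at $t$. Then $u\in E_j$, and the first slot at which $u$ is dead lies in the $(j-1)$-block of $t$. That block meets the $j$-line of $u$ in one slot, so $u$ determines $t$. The expected number of such levels is at most $1\le K/8$.

The expected number of bad levels is at most $3K/8$. With probability at least $1/2$, therefore, at least $K/4$ levels are not bad. Also $P(t\in V_0)\le1/4$. Fix $t\notin V_0$ with that many levels, and make $Z_j$ empty at all other levels.

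At each retained level, $C_j$ contains the $s$ predecessors, because they are alive through the $(j_0+K)$-block of $t$. The union has size at least $sK/4\ge gK^2/64$. □

### 6.2 Optimization Approach

Call an $n$-node graph *$\theta$-rich* if $\alpha\ge\theta n$.

**Definition 3 (Round).** *A round reads an $n$-node graph and builds a pool of at most $\sqrt r$ sets. It then commits to one set $S$ in the pool and passes on some later nodes. Each is passed on arrival and has no neighbor in $S$. The round* **yields** *$(s,\theta')$ if $|S|\ge s$ and it passes exactly $n/m^9$ nodes, which induce a $\theta'$-rich graph.*

Rounds can be chained. The next round reads the passed nodes and appends its sets to $S$, so the number of candidates stays at most $\sqrt r$.

A *plan* consists of a set $S$ and a deterministic online rule for marking nodes. The rule marks a node only if $S$ is already in the pool and contains no neighbor of that node. The *$\theta'$-surplus* of a node set $W$ is $\alpha(G[W])-\theta'|W|$. Surplus is subadditive over partitions.

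The next lemma says that choosing among exponentially many plans costs only a polynomial factor in probability.

**Lemma 7.** *Fix a pool of at most $\sqrt r$ sets, and at most $2^m$ plans whose sets have size at least $s$. There is a round that yields $(s,\theta')$ with probability at least $m^{-9}$ whenever some plan marks a set of $\theta'$-surplus at least $n/m^3$.*

*Proof.* Cut the input into $m^5$ equal windows. A plan *wins* a window if the nodes it marks there have surplus at least $n/m^9$. The windows it loses contribute at most $n/m^4$ in total, and any window contributes at most $n/m^5$. So the assumed plan wins at least $m^2-m\ge m+2$ windows.

Give each plan weight 1, and double its weight after each win. Let $f_j$ be the fraction of the weight at the start of window $j$ held by plans that win window $j$. Then $2^{m+2}\le2^m\prod_j(1+f_j)$, so $\sum_jf_j\ge1$.

Choose a uniform window, and at its start draw a plan in proportion to weight. The plan wins that window with probability at least $m^{-5}$. Split the nodes it marks there into consecutive groups of $n/m^9$, of which there are at most $m^4$. An incomplete group has surplus less than $n/m^9$. So after a win, some complete group has positive surplus. Guess its index uniformly, commit to the plan's set, and pass that group. □

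Our rounds cut the input into $m$ equal *segments*. In each segment they choose one position, its *pin*, uniformly and independently.

**Lemma 8.** *Let $m=M$ and $1/Q\le\theta\le1$. Some round yields $(g,\theta-2\eta)$ with probability at least $m^{-11}$ on every $\theta$-rich graph.*

*Proof.* The pool holds all independent sets of at most $g$ pins. For each set $X$ of $g$ pins, a plan waits until $X$ is in the pool and then marks all its non-neighbors.

Let $I$ be a maximum independent set. Take the shortest prefix of segments containing at least $\eta n/4$ nodes of $I$. It contains at most $\eta n/2$ of them. The expected number of its pins in $I$ is at least $\eta M/4\ge\max(2g,8)$. By Chebyshev's inequality, there are at least $g$ such pins with probability at least $1/2$.

The plan for $g$ of these pins marks all of $I$ after the prefix. Its $(\theta-2\eta)$-surplus is at least $\eta n\ge n/m^3$. Apply Lemma 7. □

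**Lemma 9.** *Let $K=\lfloor L/\kappa\rfloor\ge8$ and $1/Q\le\theta\le1$. Some round, on every $\theta$-rich graph, yields*

$$(0,\ \theta+\theta^2/8)\qquad\text{or}\qquad(gK^2/64,\ \theta-2\eta)$$

*with probability at least $m^{-11}$.*

*Proof.* There are finitely many graphs and deterministic rounds. By the minimax principle, it suffices to handle a known distribution on $\theta$-rich graphs $G$. On histories of probability zero, the round stops acting.

Let $I=I(G)$ be a maximum independent set, and put

$$p_t(u)=P(u\in I\mid G\text{ up to node }t).$$

The pins are independent of $G$, so conditioning on them does not change $p_t$. We use three notions, all observable online.

- Node $u$ is *good* if $p_u(u)\ge\theta-\eta$.
- A good node $u$ is *alive* at time $t\ge u$ if $p_{t'}(u)\ge\theta/4$ for all $u\le t'\le t$.
- Node $v$ is *safe* if it is adjacent to no pin of an earlier segment that is alive at time $v$.

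Since $\mathbb E\sum_up_u(u)\ge\theta n$, at least $\eta n$ nodes are good in expectation.

Condition on the history at the arrival of a good node $u$. The probability that $u$ dies and lies in $I$ is at most $\theta/4$, as is seen by conditioning further on the history at its death. So $u$ is immortal with probability at least $\theta-\eta-\theta/4\ge\theta/2$. Hence at least $\theta\eta n/2$ nodes are good and immortal in expectation.

**Case 1: at least $\theta\eta n/4$ nodes are good and unsafe in expectation.** Put $\theta'=\theta+\theta^2/8$. For each set $X$ of pins, define a plan whose set is empty and which marks the good unsafe nodes with no earlier neighbor in $X$.

Let $W$ be the set marked by the plan with $X=I\cap\{\text{pins}\}$. Condition on the pins and on the graph up to a good unsafe node $v$. If $v\in I$, then $v\in W$. On the other hand, $v$ is adjacent to a living pin, which lies in $I$ with probability at least $\theta/4$. So $v\in W$ with probability at most $1-\theta/4$.

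The expected contribution of $v$ to $|W\cap I|-\theta'|W|$ is therefore at least

$$\theta-\eta-\theta'(1-\theta/4)\ \ge\ \theta^2/8-\eta\ \ge\ \eta.$$

The expected total is at least $\theta\eta^2n/4\ge2n/m^2$. By (2), some plan has surplus at least $n/m^2$ with probability at least $m^{-2}$. Lemma 7 gives the first outcome.

**Case 2: otherwise.** Now at least $\theta\eta n/4\ge6\beta n$ nodes are good, safe and immortal in expectation. Treat the pins as slots and the good safe pins as items. Safety is exactly the non-adjacency requirement of Section 6.1, so we can run the pool of Lemma 6.

Call a good safe node *early* if fewer than $\beta n/m$ good safe nodes precede it in its segment. At most $\beta n$ nodes are early. Let $V_0$ be the set of early pins.

Whether a node is good, safe, immortal or early does not depend on the pin of its own segment. Therefore

$$\mathbb E\big[\#\{\text{immortal items}\}-4|V_0|\big]\ge2\beta m.$$

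By (2), the hypothesis of Lemma 6 holds with probability at least $\beta$.

For each node $v$, let $S(v)$ be the lexicographically first pool set of size at least $gK^2/64$ whose members lie in earlier segments and are alive at time $v$. Call $v$ *eligible* if it is good and safe and $S(v)$ exists. An eligible $v$ has no neighbor in $S(v)$.

When Lemma 6 applies, its item $t$ is not early, and all good safe nodes before $t$ in its segment are eligible. So at least $\beta^2n/m$ nodes are eligible in expectation. Eligibility is known on arrival, and hence

$$\mathbb E\sum_{v\text{ eligible}}\big(\mathbf 1[v\in I]-(\theta-2\eta)\big)\ \ge\ \eta\beta^2n/m\ \ge\ 4n/m^2.$$

By (2), this sum is at least $2n/m^2$ with probability at least $m^{-2}$.

For each set $X$ of at least $gK^2/64$ pins, define a plan with set $X$ that marks the eligible $v$ with $S(v)=X$. The set $S(v)$ changes only when a segment begins or a pin dies, so at most $2m$ plans mark anything. When the sum is at least $2n/m^2$, one of them has surplus at least $n/m^3$. Lemma 7 gives the second outcome. □

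Algorithm 1 chains these rounds, using fresh coins for each.

**Algorithm 1: Beam search for a $\theta_0$-rich graph on $n=M^D$ nodes**

1. Set $\theta=\theta_0$ and $L=\lfloor\theta_0D/100\rfloor$.
2. If $L<8\kappa$, chain $\lfloor D/9\rfloor$ rounds of Lemma 8, lowering $\theta$ by $2\eta$ each time.
3. Otherwise, chain $\lfloor D/(9L)\rfloor$ rounds of Lemma 9. For each round, guess its outcome with a fair coin and update $\theta$ accordingly. Stop if $\theta>1$.

**Lemma 10.** *Let $D\ge9$, $\theta_0\ge2/Q$ and $\Phi=gD^2/\kappa^2$. On every $\theta_0$-rich graph, Algorithm 1 uses at most $\sqrt r$ candidates and finds a set of size $\Omega(\theta_0\Phi)$ with probability at least $n^{-2}$.*

*Proof.* There are at most $D\le R$ rounds, so $\theta\ge\theta_0-2\eta R\ge1/Q$ throughout. Given that the earlier rounds succeeded, a round succeeds with a correct guess with probability at least $m^{-12}$. It then shrinks the input by a factor $m^9$. So all rounds succeed with probability at least $n^{-4/3}$. Assume they do.

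In Step 2 we have $\theta_0D<800\kappa$, and the final size is at least $g\lfloor D/9\rfloor=\Omega(\theta_0\Phi)$.

In Step 3 there are at least $10/\theta_0$ rounds. The first outcome of Lemma 9 lowers $1/\theta$ by at least $1/9$. The second raises it by at most $2\eta Q^2=2/Q$, and so by at most 1 in total. Since $1/\theta\ge1$, the first outcome occurs at most $9/\theta_0$ times. At least $1/\theta_0$ rounds therefore contribute $gK^2/64=\Omega(\theta_0^2\Phi)$ nodes each. □

### 6.3 Theoretical Results

**Theorem 6.1.** *For all sufficiently large $w$ and all $r\ge w$,*

$$\rho_{\rm beam}(w,r)=O\!\left(1+\frac{w\,(\log\log r)^6}{\log^2w\,\log r}\right).$$

*Proof.* If $\log^6R\ge\log^2w$, use (3). Otherwise, let $n=M^D$ be the largest power of $M$ that is at most $w^{1/10}$. Then $D=\Theta(\log w/\log R)$, $D\ge9$, and

$$\Phi=\Theta(R\log^2w/\log^5R),\qquad\Phi\le R^3.$$

By Lemma 2, it suffices to obtain a fraction $\Omega(\Phi/(n\log R))$ of the optimum on streams of at most $n$ ticks.

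Keep the empty set and all singletons. This suffices if some score is at least $\Phi\,\mathrm{OPT}/n$, so assume that none is. Scores below $\mathrm{OPT}/(2n)$ contribute at most half of the optimum. The remaining scores fall into $O(\log R)$ classes $[2^j,2^{j+1})$. Hence some class contains $\theta_0n$ ticks of an optimal solution, where

$$\theta_0n\,2^j=\Omega(\mathrm{OPT}/\log R).$$

Since $2^j<\Phi\,\mathrm{OPT}/n$, we get $\theta_0=\Omega(1/(\Phi\log R))$, and so $\theta_0\ge2/Q$.

Guess the integer $\theta_0n$ and the first tick of the class. That tick's score reveals $j$. Run Algorithm 1, treating ticks outside the class as adjacent to all others. If the stream is short, treat its missing ticks in the same way.

With probability at least $n^{-4}$, this gives a set of size $\Omega(\theta_0\Phi)$. If the set has two or more ticks, they all belong to the class, and the set is held when the real stream ends. Otherwise, a singleton of the class is at least as large. In either case we hold a score of

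$$\Omega(\theta_0\Phi2^j)=\Omega\big(\Phi\,\mathrm{OPT}/(n\log R)\big).$$

Run $n^4$ independent copies. One of them succeeds with probability at least $1-1/e$. In total we use at most $n^4\sqrt r+n+1\le r$ candidates. □

For polynomial $r$, the matching lower bound is due to Halldórsson et al. [7]. We include a short proof to record its dependence on $r$ and to cover randomized algorithms.

**Theorem 6.2.** *For $r\ge w\ge2$, we have $\rho_{\rm beam}(w,r)=\Omega\big(1+w/(\log^2w\,\log r)\big)$, even with unit scores.*

*Proof.* Let the ticks be the $n=2^d\in(w,2w]$ leaves of a binary tree. For every non-root block $C$ and every $u\in C$, independently *flag* $(u,C)$ with probability $1/(2d)$. Join $u<v$ iff $(u,C)$ is flagged, where $C$ is the child of their lowest common ancestor that contains $u$. Leaves with no flag form an independent set, so $\mathbb E\,\alpha\ge n/2$.

Fix a deterministic beam search. The flags of $C$ are independent of the candidates held at the end of $C$. Put $s=2d\ln(2rn^2)$. By a union bound, with probability at least $1-1/n$, every such candidate with at least $s$ nodes in $C$ contains a node flagged for $C$.

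Let $S$ be a final candidate, with last node $v$. The leaves before $v$ split into at most $d$ blocks $C$, each a left sibling of a block containing $v$. Since $v\in S$, no node of $S\cap C$ is flagged for $C$. Since nothing is deleted, the ancestor of $S$ at the end of $C$ has the same intersection with $C$. So $|S|\le1+ds$ on the event above, and the expected value is $O(\log^2w\,\log r)$. □

## 7 CONSEQUENCES

**Q1. What does a polynomial improvement of ChangeDAR-D cost?** Fix $0<\varepsilon<1$. By Theorem 5.1, a factor $O(w^{1-\varepsilon})$ requires $2^{w^{\varepsilon-o(1)}}$ candidates. By (3), $2^{\lceil w^\varepsilon\rceil}$ candidates suffice. By Lemma 1, access to the raw readings does not help on the hard instances.

**Q2. What is the optimal ratio in the inheritance model?** For unweighted $n$-node graphs and polynomially many solutions it is $n/\log^{3-o(1)}n$, including for deterministic algorithms.

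To see this, apply Theorem 6.1 with $w=r=n$. It gives a ratio $\rho=O(n(\log\log n)^6/\log^3n)$, which is at most $n$ for large $n$. By (2), one run reaches $\alpha/(2\rho)$ with probability at least $1/(2n)$. There are at most $2^{n^2}$ graphs on at most $n$ nodes. So some fixed choice of $n^4$ runs contains a successful run for every one of them.

If $n$ is unknown, apply this separately to the ticks in each range $[2^i,2^{i+1})$ and keep the best set. The ratios add, and their sum is $O(\rho)$. Thus the lower bound of [7] has the correct exponent.

**Q3. How much advice does deletion save?** An algorithm with $b\ge1$ bits of advice gives a $2^b$-candidate algorithm: run it on every advice string, and freeze any run that is about to become infeasible. By Theorem 5.1, ratio $c$ on graphs with at most $n$ nodes needs $b\ge n^{1-o(1)}/c$.

For $c=n^\gamma$ with fixed $0<\gamma<1$, this matches the upper bound of [4] up to $n^{o(1)}$. The previous lower bound [10] had exponent $1-2\gamma$, for $\gamma\le1/2$.

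## 8 CONCLUSION

We bounded how far the selection stage of ChangeDAR can be improved by keeping more candidates, with computation unrestricted.

1. **Lower Bound:** With cloning and deletion, and $r\ge2$, the best factor is $1+w/\log r$ up to $w^{o(1)}$.
2. **Beam Search:** Without deletion, and for $r\ge w$, it is $1+w/(\log^2w\,\log r)$ up to $O((\log\log r)^6)$.
3. **Consequences:** These bounds determine the logarithmic exponent in the inheritance model and the polynomial exponent of preemptive advice complexity.

It remains open to remove the lower-order factors, to make the beam search efficient, and to decide whether planar networks allow polynomially better guarantees.
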